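\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\xd}{x^\dagger}
\newcommand{\xo}{x^\circ}
\newcommand{\yd}{y^\delta}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[The safety factor in $\ell^1$-regularization]{On the safety factor of the discrepancy principle in $\ell^1$-regularization: sharp thresholds for Ces\`aro means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In convergence rates results for $\ell^1$-regularization based on variational inequalities, the safety factor $\tau>1$ of the discrepancy principle influences only constants. We show that it can determine the rate. For the Ces\`aro means of integer order $m\ge3$ in $\ell^2$ and a class of nonnegative, very lacunary solutions with decay exponent $\mu$, the worst-case error has exact order $\delta^{\mu/(\mu+5/2)}$ for $\tau<\tau^*$ and the minimax order $\delta^{\mu/(\mu+3/2)}$ for $\tau>\tau^*$. The threshold is $\tau^*=3$ for $m=3$ and $\tau^*=\sqrt{2(m-2)/(m-3)}$ for $m\ge4$. On this class no variational inequality in the $\ell^1$-norm gives more than $\delta^{\mu/(\mu+m)}$. For suitable compact operators and solutions, every nondecreasing function of $\tau$ with values in $[0,1]$ occurs, at its points of continuity, as the H\"older exponent. For the Ces\`aro operator of order one, by contrast, we determine the order of the error for every solution in $\ell^1$ and prove that no parameter choice improves it.
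\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Convergence rates for $\ell^1$-regularization with non-sparse solutions go back to \cite{BFH13}, where they were derived from variational inequalities. Flemming, Hofmann and Veseli\'c \cite{FHV15} found a smaller rate function and used the Ces\`aro operator to show that the gain can be a power of the noise level. Later papers relaxed the underlying range condition and allowed a renumbering of the components (cf.~\cite{FH15,FHV16}), until Flemming and Gerth \cite{FG18} obtained a variational inequality for every injective weak*-to-weak continuous operator. Miller and Hohage \cite{MH21} proved converse results and order optimality of the discrepancy principle for operators which satisfy a two-sided estimate with respect to a weighted $\ell^2$-norm. In the present paper we ask how much room for improvement is left in \cite{FHV15}. For the Ces\`aro operator there is none beyond renumbering. For Ces\`aro means of higher order there is a lot, and the amount depends on a constant which is usually regarded as immaterial.

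Let $\widetilde A:\ell^2\to\ell^2$ be an injective bounded linear operator on real sequences and let $A$ be its restriction to $\ell^1$. We write $\|\cdot\|$ for Hilbert space norms, $\|\cdot\|_1$ for the $\ell^1$-norm and $e^{(k)}$ for the unit sequences. An element $\xd\in\ell^1$ is to be recovered from data $\yd\in\ell^2$ with
\begin{equation}\label{eq:noise}
\|\yd-A\xd\|\le\delta
\end{equation}
by means of the minimizers $\xad$ of
\begin{equation}\label{eq:tik}
\tfrac12\|Ax-\yd\|^2+\alpha\|x\|_1\to\min,\qquad x\in\ell^1 .
\end{equation}
The \emph{discrepancy principle} with \emph{safety factor} $\tau>1$ selects $x=0$ if $\|\yd\|\le\tau\delta$, and otherwise $x=\xad$ with
\begin{equation}\label{eq:discr}
\|A\xad-\yd\|=\tau\delta .
\end{equation}
Our object of study is the worst-case error
$$E_\tau(\delta,\xd):=\sup\bigl\{\|x-\xd\|_1:\ x\text{ is selected for some $\yd$ with \eqref{eq:noise}}\bigr\}.$$
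By a \emph{variational inequality} for $\xd$ we mean an estimate
\begin{equation}\label{eq:vi}
\beta\|x-\xd\|_1\le\|x\|_1-\|\xd\|_1+\varphi(\|Ax-A\xd\|)\qquad\text{for all }x\in\ell^1
\end{equation}
with $\beta>0$ and a concave index function $\varphi$. As usual, index functions are continuous, strictly increasing and tend to zero at zero. Inequality \eqref{eq:vi} gives $E_\tau(\delta,\xd)\le\frac{1+\tau}{\beta}\varphi(\delta)$ (cf.~\cite{FG18,HM12}), so the rate obtained in this way is the same for all $\tau$.

Our main result, Theorem~\ref{thm:main}, concerns the Ces\`aro means of integer order $m\ge3$ and nonnegative solutions which consist of widely separated pairs of neighbouring components, of size $k^{-\mu}$ at position $k$. For such solutions all rates are of the form $\delta^{\mu/(\mu+\nu)}$, with the following exact values of $\nu$.
\begin{center}
\begin{tabular}{l|c}
 & $\nu$\\ \hline
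rate function of \cite{BFH13} & $m+1$\\
rate function of \cite{FHV15} & $m+1/2$\\
best variational inequality \eqref{eq:vi} & $m$\\
true error for $1<\tau<\tau^*$ & $5/2$\\
true error for $\tau>\tau^*$ & $3/2$
\end{tabular}
\end{center}
The threshold is $\tau^*=3$ for $m=3$, it is $\tau^*=2$ for $m=4$, and it decreases to $\sqrt2$ as $m\to\infty$. No method improves the last line uniformly on our solution class. We are not aware of an earlier example in $\ell^1$-regularization with deterministic noise where the H\"older exponent changes with $\tau>1$. The third line also shows that converse theorems for variational inequalities, as known for Bregman distances (cf.~\cite{Fl18}), do not extend to the $\ell^1$-error.

The mechanism comes from the theory of support recovery. Fuchs \cite{Fu05} showed, under a condition on a dual certificate, that the support is stable if the noise is small compared with $\alpha$. Duval and Peyr\'e \cite{DP15,DPthin} introduced certificates with vanishing derivative for spike deconvolution and proved that on fine grids the spikes are recovered as pairs of neighbours. Certificates with several vanishing derivatives appear in \cite{DDP17}. We borrow these ideas. Those results concern finitely many spikes in a regime where $\delta/\alpha$ is sufficiently small. Here the exact boundary of the stable regime is found in terms of $\tau$, and it is turned into two-sided rates for non-sparse solutions.

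The remainder has four parts. Section~\ref{s2} collects properties of the selected solutions, and Section~\ref{s3} states and proves the main theorem. In Section~\ref{s4} we show that for general operators monotonicity is essentially the only restriction on the H\"older exponent as a function of $\tau$. Section~\ref{s5} settles the Ces\`aro operator of order one.

\section{Selected solutions and their source elements}\label{s2}

Minimizers of \eqref{eq:tik} exist (cf.~\cite[Proposition~2.1]{FHV15}), and they are unique because $A$ is injective and maps into a Hilbert space. The discrepancy depends continuously on $\alpha$, equals $\|\yd\|$ for large $\alpha$ and has a limit not exceeding $\delta$ as $\alpha\to0$. Hence \eqref{eq:discr} is solvable if $\|\yd\|>\tau\delta$.

We call $f\in\ell^2$ a \emph{source element} for $x\in\ell^1$ if $|[A^*f]_n|\le1$ for all $n$ and $[A^*f]_n=\operatorname{sgn}x_n$ whenever $x_n\neq0$. The optimality condition for \eqref{eq:tik} says that $x=\xad$ if and only if $(\yd-Ax)/\alpha$ is a source element for $x$. All our lower bounds for $E_\tau$ in Sections~\ref{s3} and~\ref{s4} use this as follows. If $f$ is a source element for $x\ne0$, then
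\begin{equation}\label{eq:recipe}
x\text{ is selected for }\yd=Ax+\alpha f,\qquad\text{where }\alpha=\tau\delta/\|f\| .
\end{equation}

\begin{proposition}\label{pro:basic}
Let $x$ be selected for data satisfying \eqref{eq:noise} and put $h=x-\xd$.
\begin{itemize}
\item[(a)] We have $\|x\|_1\le\|\xd\|_1$ and $\|Ah\|\le(1+\tau)\delta$.
\item[(b)] If $g$ is a source element for $\xd$, then
\begin{equation}\label{eq:bregman}
\sum_n\bigl(|x_n|-[A^*g]_nx_n\bigr)\le(1+\tau)\delta\|g\| .
\end{equation}
If moreover $x=\xad\neq0$, the source element $f=(\yd-Ax)/\alpha$ satisfies
\begin{equation}\label{eq:key}
\|f\|^2\le\frac{\tau^2}{\tau^2-1}\,\|g\|^2 .
\end{equation}
\item[(c)] If $1<\tau'\le\tau$, $\delta'=\tau\delta/\tau'$ and $\|A(\xd-\xo)\|\le\delta'-\delta$ for some $\xo\in\ell^1$, then
$$E_\tau(\delta,\xd)\le E_{\tau'}(\delta',\xo)+\|\xd-\xo\|_1 .$$
\end{itemize}
\end{proposition}

\begin{proof}
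For (a) compare the values of \eqref{eq:tik} at $x$ and $\xd$, and use the triangle inequality. The left-hand side of \eqref{eq:bregman} equals $\|x\|_1-\|\xd\|_1-\la g,Ah\ra$, so \eqref{eq:bregman} follows from (a). This is the standard Bregman distance estimate (cf.~\cite{BO04}).

Since $f$ and $g$ are source elements for $x$ and $\xd$, we have $\la f-g,Ah\ra\ge0$. Inserting $Ah=\yd-A\xd-\alpha f$ and $\alpha=\tau\delta/\|f\|$ gives $\la f-g,f\ra\le\tau^{-1}\|f\|\,\|f-g\|$. Therefore
$$\|g\|^2\ge\|f\|^2-2\tau^{-1}\|f\|\,\|f-g\|+\|f-g\|^2\ge(1-\tau^{-2})\|f\|^2 .$$
For (c) note that $\|\yd-A\xo\|\le\delta'$ and that the selection depends only on $\yd$ and on the product $\tau\delta=\tau'\delta'$.
\end{proof}

\begin{remark}
In \cite{FHV15} the discrepancy may take any value in $[\tau_1\delta,\tau_2\delta]$. Such a solution is selected in our sense with factor $\tau_1$ and a noise level between $\delta$ and $\tau_2\delta/\tau_1$. Thus our upper bounds apply to that rule with $\tau=\tau_1$.
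\end{remark}

\section{Improved convergence rates for Ces\`aro means}\label{s3}

We start from the known result. Suppose that there are $f^{(k)}\in\ell^2$ with
\begin{equation}\label{eq:range}
e^{(k)}=A^*f^{(k)},\qquad k\in\N,
\end{equation}
and put $\gamma(S):=\max_{|t_k|\le1}\|\sum_{k\in S}t_kf^{(k)}\|$ for finite sets $S\subset\N$.

\begin{theorem}[\cite{FHV15,FHV16}]\label{thm:known}
Under \eqref{eq:range} we have, for all finite $S$ and all $x,\xd\in\ell^1$ with $h=x-\xd$,
$$\sum_{k\in S}|h_k|\le\gamma(S)\|Ah\|,\qquad\|h\|_1\le\|x\|_1-\|\xd\|_1+2\sum_{k\notin S}|\xd_k|+2\gamma(S)\|Ah\| .$$
\end{theorem}

With Proposition~\ref{pro:basic}(a) this yields
\begin{equation}\label{eq:crude}
E_\tau(\delta,\xd)\le2\sum_{k\notin S}|\xd_k|+2(1+\tau)\gamma(S)\,\delta .
\end{equation}
The rate function $\varphi_2$ of \cite[Theorem~3.3]{FHV15} arises by minimizing over $S=\{1,\dots,n\}$. The function $\varphi_1$ of \cite{BFH13} has $\sum_{k\le n}\|f^{(k)}\|$ in place of $\gamma(S)$.

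For integers $q\ge0$ and $l$ let $T_q(l)$ be the coefficient of $z^l$ in the power series of $(1-z)^{-q}$. For $q\ge1$ this is $\binom{l+q-1}{q-1}$ if $l\ge0$, and it is zero if $l<0$. The Ces\`aro mean of order $m\in\N$ is
\begin{equation}\label{eq:cesaro}
[\widetilde Ax]_l=\frac1{b_l}\sum_{n=1}^lT_m(l-n)\,x_n,\qquad b_l=\binom{l+m-1}{m}.
\end{equation}
This triangular operator is injective. It is bounded by Hardy's inequality, since the entries in row $l$ are $O(1/l)$. Its columns $a_n:=Ae^{(n)}$ tend to zero in norm, while the images of the normalized indicator sequences of $(n,2n]$ do not. So, as for $m=1$, the equation in $\ell^2$ is ill-posed of type~I in Nashed's sense (cf.~\cite[Proposition~4.2]{FHV15}).

Let $\Delta$ be the forward difference with respect to $n$. Then
\begin{equation}\label{eq:diff}
[\Delta^ia_n]_l=(-1)^iT_{m-i}(l-n)/b_l,\qquad0\le i\le m,
\end{equation}
and in particular $\Delta^ma_n=(-1)^me^{(n)}/b_n$. Consequently, for $f\in\ell^2$ and any null sequence $\xi$,
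\begin{equation}\label{eq:invert}
A^*f=\xi\quad\Longleftrightarrow\quad f_n=(-1)^mb_n\Delta^m\xi_n\ \text{ for all }n,
\end{equation}
because a null sequence with vanishing $m$-th differences is zero. Thus \eqref{eq:range} holds, $f^{(k)}$ is supported in $[k-m,k]$, and $\|f^{(k)}\|$ has exact order $k^m$.

\begin{definition}
Let $m\ge3$, $\mu>0$ and $M:=2m+3+m/\mu$. The class $\M$ consists of all $\xd$ for which there are integers $k_1\ge2$ and $k_{j+1}\ge k_j^M$ such that
$$0\le\xd_{k_j},\,\xd_{k_j+1}\le k_j^{-\mu}\quad\text{for all }j\in\N$$
and all other components vanish. We call $\xd$ \emph{extremal} if $\xd_{k_j}=\xd_{k_j+1}=k_j^{-\mu}$ for all $j$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\widetilde A$ be the Ces\`aro mean of integer order $m\ge3$, let $\mu>0$, and put
$$\tau^*:=3\quad\text{if }m=3,\qquad\tau^*:=\sqrt{\frac{2(m-2)}{m-3}}\quad\text{if }m\ge4 .$$
\begin{itemize}
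\item[(i)] Let $\nu=5/2$ if $1<\tau<\tau^*$ and $\nu=3/2$ if $\tau>\tau^*$. There are $c,C>0$ such that for all sufficiently small $\delta$
$$c\,\delta^{\frac{\mu}{\mu+\nu}}\le\sup_{\xd\in\M}E_\tau(\delta,\xd)\le C\,\delta^{\frac{\mu}{\mu+\nu}} .$$
Moreover, $\limsup_{\delta\to0}\delta^{-\mu/(\mu+\nu)}E_\tau(\delta,\xd)>0$ for each extremal $\xd$.
\item[(ii)] There is $c>0$ such that, for small $\delta$, every mapping from data to $\ell^1$ has worst-case error at least $c\,\delta^{\mu/(\mu+3/2)}$ on $\M$.
\item[(iii)] Each extremal $\xd$ satisfies \eqref{eq:vi} with $\beta=1$ and $\varphi(t)=Ct^{\mu/(\mu+m)}$. If it satisfies \eqref{eq:vi} with any $\beta>0$ and $\varphi$, then $\limsup_{t\to0}t^{-\mu/(\mu+m)}\varphi(t)>0$.
\end{itemize}
\end{theorem}

The idea is that a source element which allows a pair to spread out must be longer, by a definite factor, than the shortest source element of the pair. By \eqref{eq:key} such an element is out of reach if $\tau$ is large. We compute the factor in a continuous limit and then return to sequences. In the rest of this section $m\ge3$, and $c,C$ denote positive constants which depend at most on $m,\mu,\tau$. We put
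$$r^*:=\min\{m,4\},\qquad N_r:=r(2m-r),$$
so that
\begin{equation}\label{eq:tau}
\tau^*=(1-N_2/N_{r^*})^{-1/2}.
\end{equation}

For $s>0$ let $K_s(u):=(1-su)_+^{m-1}$, regarded as an element of $L^2(0,\infty)$. The mapping $s\mapsto K_s$ is of class $C^{m-1}$. For $r\in\{2,r^*\}$ define $d_1,\dots,d_r$ by the partial fraction decomposition
$$R(z):=1-\prod_{i=1}^r\frac{z-m+i}{z+m-i+1}=\sum_{i=1}^r\frac{d_i}{z+m-i+1},$$
as in the classical computation of distances to M\"untz spaces. Let $F_r(u):=\sum_{i=1}^rd_i(1-u)^{m-i}$ on $[0,1]$, let $F_r(u):=0$ for $u>1$, and let $\Xi_r(s):=\la K_s,F_r\ra$.

\begin{lemma}\label{lem:profile}
Let $r\in\{2,r^*\}$.
\begin{itemize}
\item[(a)] The function $\Xi_r\in C^{m-1}$ is a polynomial of degree less than $m$ for $s\le1$ and a polynomial in $1/s$ without constant term for $s\ge1$. It satisfies
\begin{equation}\label{eq:contact}
\Xi_r(1)=1,\qquad\Xi_r'(1)=\dots=\Xi_r^{(r-1)}(1)=0 .
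\end{equation}
\item[(b)] We have $0\le\Xi_r\le1$ and $1-\Xi_2(s)\ge c\min\{1,(s-1)^2\}$. If $r=m$, then $\Xi_r=1$ for $s\le1$.
\item[(c)] We have $\|F_r\|^2=N_r$. If $F\in L^2(0,\infty)$ and the function $s\mapsto\la K_s,F\ra$ satisfies \eqref{eq:contact}, then $\|F\|^2\ge N_r$.
\end{itemize}
\end{lemma}

\begin{proof}
By construction, $\int_0^1(1-u)^zF_r(u)\,du=R(z)$ for $z\ge0$. For $s\le1$ we expand $1-su=(1-s)+s(1-u)$ and obtain
\begin{equation}\label{eq:bernstein}
1-\Xi_r(s)=\sum_{z=0}^{m-1}\binom{m-1}{z}\bigl(1-R(z)\bigr)s^z(1-s)^{m-1-z}.
\end{equation}
Here $1-R(z)=0$ for $m-r\le z\le m-1$. If $r<m$, then $r$ is even and $0<1-R(z)<1$ for $0\le z<m-r$. This proves \eqref{eq:contact} and all claims of (a) and (b) for $s\le1$. It also shows $\Xi_2''(1)<0$.

For $s\ge1$ we have $\Xi_r(s)=s^{-1}\int_0^1(1-v)^{m-1}F_r(v/s)\,dv$, which completes (a). Differentiating $\la K_s,F_r\ra$ gives
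\begin{equation}\label{eq:mth}
\Xi_r^{(m)}(s)=(-1)^m(m-1)!\,s^{-m-1}F_r(1/s),\qquad s>1 .
\end{equation}
Suppose that $\Xi_r'$ has a zero in $(1,\infty)$. All derivatives of $\Xi_r$ vanish at infinity. By Rolle's theorem, further differentiation does not reduce the number of zeros in $(1,\infty)$, and by \eqref{eq:contact} each of the first $r-1$ steps adds one. So $\Xi_r^{(m)}$ has at least $r$ zeros in $(1,\infty)$, whereas $F_r$ has at most $r-1$ zeros in $(0,1)$. This contradiction shows that $\Xi_r$ decreases strictly from $1$ to $0$ on $[1,\infty)$, and (b) follows.

Next,
$$\|F_r\|^2=\sum_{i=1}^rd_iR(m-i)=\sum_{i=1}^rd_i=\lim_{z\to\infty}zR(z)=\sum_{i=1}^r(2m-2i+1)=N_r .$$
The functions $\partial_s^iK_s|_{s=1}$ with $i<r$ are nonzero multiples of $u^i(1-u)^{m-1-i}$ on $[0,1]$ and vanish for $u>1$, so their span contains $F_r$. For $F$ as in (c), the difference $F-F_r$ is orthogonal to this span. Hence $\|F\|\ge\|F_r\|$.
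\end{proof}

Now let $k$ be a large integer. All limits and Landau symbols refer to $k\to\infty$ until the end of the proof of Proposition~\ref{pro:single}. Put
$$\omega:=k/m^2,\qquad k':=\lfloor2k^{1/(2m+3)}\rfloor,\qquad(Jf)(u):=\frac mu\,f_{\lceil k/u\rceil}\quad(f\in\ell^2,\ u>0).$$
Then $\la f,g\ra=\omega\la Jf,Jg\ra$ and
\begin{equation}\label{eq:inner}
\gamma(\{1,\dots,k'\})\le C(k')^{m+1}=o(\sqrt k).
\end{equation}
For $0\le i\le m-1$ we have
\begin{equation}\label{eq:limit}
\omega k^iJ\Delta^ia_n\to\partial_s^iK_s\quad\text{in }L^2(0,\infty)\qquad\text{if }n/k\to s>0 .
\end{equation}
Indeed, \eqref{eq:diff} gives pointwise convergence for $u\ne1/s$, and the functions on the left are bounded by $Cu^i$ and vanish for $u\ge k/(n-1)$. In particular,
\begin{equation}\label{eq:cols}
\|\Delta a_k\|\le Ck^{-3/2},\qquad\|\Delta^2a_{k-1}\|\le Ck^{-5/2}.
\end{equation}

\begin{lemma}\label{lem:source}
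Let $P_2=\{k,k+1\}$, $P_{r^*}=\{k-1,\dots,k+r^*-2\}$ and $r\in\{2,r^*\}$. For large $k$ there is $g_r\in\ell^2$ with $\|g_r\|^2=(N_r+o(1))\omega$ such that $\xi=A^*g_r$ satisfies $-\frac12\le\xi\le1$ and equals $1$ on $\{1,\dots,k'\}\cup P_r$. For $r=2$, in addition,
$$1-\xi_n\ge c\min\{1,(n-k)(n-k-1)/k^2\}\qquad\text{for }n>k' .$$
\end{lemma}

\begin{proof}
Write $1-\Xi_r(s)=(s-1)^r\Psi(s)$. By Lemma~\ref{lem:profile} we have $\Psi\ge0$. For $s<1$ the function $\Psi$ is a polynomial $\Psi_-$ of degree less than $m-r$, which is zero if $r=m$. For $s>1$ it has the form $\Psi_+(s)=s^{-r}Q(1/s)$ with a polynomial $Q$. Since $\Xi_r\in C^{m-1}$, we have $|\Psi_+(s)-\Psi_-(s)|\le C|s-1|^{m-r}$ near $s=1$. With $s=n/k$ define
$$\pi_n:=\prod_{p\in P_r}\frac{n-p}{k},\qquad\xi_n:=1-\pi_n\Psi(s).$$
The value $\Psi(1)$ is irrelevant, because $\pi_k=0$.

We have $\xi=1$ on $P_r$. We also have $\xi\le1$: for even $r$ all $\pi_n$ are nonnegative, and for $r=m=3$ the function $\Psi$ vanishes where $\pi_n<0$. The difference $\pi_n-(s-1)^r$ is a polynomial in $s$ of degree less than $r$ with coefficients $O(1/k)$. Hence $\xi_n=\Xi_r(s)+O(1/k)\ge-\frac12$ uniformly in $n$. More precisely, for $n\ge k$,
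$$\xi_n=\Xi_r(s)+k^{-1}Q_k(1/s),$$
where the polynomials $Q_k$ have bounded degree, bounded coefficients and no constant term. So $\xi$ is a null sequence. The lower bound for $1-\xi_n$ in the case $r=2$ follows from $\Psi(s)\ge c\min\{1,(s-1)^{-2}\}$.

Put $g_n:=(-1)^mb_n\Delta^m\xi_n$. For $n\le k$ the sequence $\xi$ is a polynomial in $n$ of degree less than $m$, so $g_n=0$ for $n\le k-m$. For $k<n\le k+m$ it deviates from this polynomial by $\pi_n(\Psi_--\Psi_+)(s)=O(k^{-m})$, so $g_n=O(1)$ for $k-m<n<k$. For $n\ge k$, the mean value theorem and \eqref{eq:mth} give
$$g_n=\frac{F_r(1/s)}{ms}+O(1/n).$$
Summation yields $\|g\|^2=(\|F_r\|^2+o(1))\omega$, and $A^*g=\xi$ by \eqref{eq:invert}. Finally let $g_r:=g+\sum_{n\le k'}(1-\xi_n)f^{(n)}$. By \eqref{eq:inner} the correction has norm $o(\sqrt k)$.
\end{proof}

\begin{lemma}\label{lem:two}
For each $N<N_{r^*}$ there is $\varepsilon\in(0,\frac14]$ such that the following holds for large $k$. If $\|f\|^2\le N\omega$ and $\xi=A^*f\le1$, then $\{n:|n-k|\le\varepsilon k,\ \xi_n=1\}$ is contained in a set of the form $\{p,p+1\}$.
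\end{lemma}

\begin{proof}
Otherwise there are, along a sequence $k\to\infty$, such elements $f$ and indices $p$ and $q\ge p+2$ with $p/k\to1$, $q/k\to1$ and $\xi_p=\xi_q=1$. Since $\Delta\xi_p\le0\le\Delta\xi_{q-1}$, we have $\Delta^2\xi_n\ge0$ for some $n$ between $p$ and $q$. Passing to a subsequence, we may assume that $Jf$ converges weakly to some $F$ with $\|F\|^2\le N$. Let $\Xi(s):=\la K_s,F\ra$. By \eqref{eq:limit},
$$k^i\Delta^i\xi_n=\la Jf,\omega k^iJ\Delta^ia_n\ra\to\Xi^{(i)}(s)\qquad\text{if }n/k\to s,\ i\le m-1 .$$
Thus $\Xi\le1$, $\Xi(1)=1$ and $\Xi''(1)\ge0$. As $s=1$ is a maximum point of $\Xi\in C^{m-1}$, we get $\Xi'(1)=\Xi''(1)=0$, and then $\Xi'''(1)=0$ if $m\ge4$. Lemma~\ref{lem:profile}(c) gives $\|F\|^2\ge N_{r^*}$, a contradiction.
\end{proof}

We can now treat one pair at a time. For sparse solutions the rate is linear, and the threshold appears in the constant.

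\begin{proposition}\label{pro:single}
Let $\tau>1$. There are $c,C,k_0$, depending only on $m$ and $\tau$, such that the following holds for $k\ge k_0$, $\delta>0$ and every $\xo\ge0$ supported in $\{1,\dots,k'\}\cup\{k,k+1\}$.
\begin{itemize}
\item[(a)] $E_\tau(\delta,\xo)\le C\delta k^{5/2}$. If $\tau>\tau^*$, then $E_\tau(\delta,\xo)\le C\delta k^{3/2}$.
\item[(b)] Let $\nu=3/2$, or let $\nu=5/2$ and $\tau<\tau^*$. If $\delta k^\nu\le c\min\{\xo_k,\xo_{k+1}\}$, then $E_\tau(\delta,\xo)\ge c\,\delta k^\nu$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $\tau>\tau^*$, then by \eqref{eq:tau} we can fix $N$ with $\frac{\tau^2}{\tau^2-1}N_2<N<N_{r^*}$, and we take $\varepsilon$ from Lemma~\ref{lem:two}. Otherwise let $\varepsilon=\frac14$. Put $I:=\{n:|n-k|\le\varepsilon k\}$.

Let $x$ be selected, let $x^\pm$ be its positive and negative parts, and let $h=x-\xo$. Since $g_2$ is a source element for $\xo$, inequality \eqref{eq:bregman} gives
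\begin{equation}\label{eq:margin}
\sum_nx_n^-+\sum_{n>k'}\min\Bigl\{1,\frac{(n-k)(n-k-1)}{k^2}\Bigr\}\,x_n^+\le C\delta\sqrt k .
\end{equation}
Also $\sum_{n\le k'}|h_n|\le C\delta\sqrt k$ by Theorem~\ref{thm:known} and \eqref{eq:inner}. Let $\hat h$ be equal to $x^+-\xo$ on $I$ and zero elsewhere. The last two estimates show that $\|h-\hat h\|_1\le C\delta\sqrt k$, so it remains to estimate $\|\hat h\|_1$.

Fix a smooth function $\chi$ with compact support in $(\frac14,4)$ and $\chi=1$ on $[\frac12,\frac32]$. Let $\lambda(n)=\lambda_0+\lambda_1(n-k)$ with $|\lambda_0|,|\lambda_1|\le3$. The sequence $\zeta_n=\lambda(n)\chi(n/k)$ is bounded by $Ck$. By \eqref{eq:invert} it equals $A^*v$, where $v$ has $O(k)$ nonzero entries of size $O(k)$. Therefore
\begin{equation}\label{eq:moment}
\Bigl|\sum_n\lambda(n)\hat h_n\Bigr|\le\|v\|\,\|Ah\|+Ck\|h-\hat h\|_1\le C\delta k^{3/2}.
\end{equation}
For $n\notin\{k,k+1\}$ we have $\hat h_n\ge0$ and $(n-k)(n-k-1)\ge\max\{|n-k|,|n-k-1|\}$. So \eqref{eq:margin} implies
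$$\sum_{n\ne k,k+1}\max\{|n-k|,|n-k-1|\}\,\hat h_n\le C\delta k^{5/2}.$$
Using \eqref{eq:moment} with $\lambda(n)=n-k$ and $\lambda(n)=n-k-1$, we obtain the same bound for $|\hat h_{k+1}|$ and $|\hat h_k|$. This proves the first estimate.

Now let $\tau>\tau^*$. If $x\ne0$, then by \eqref{eq:key} its source element $f$ satisfies $\|f\|^2\le N\omega$ for large $k$. By Lemma~\ref{lem:two}, the restriction of $x^+$ to $I$ is supported in some set $\{p,p+1\}$. The same is trivially true for $x=0$. There are three cases:
\begin{itemize}
\item If $p\ge k+1$, then $\hat h_n\le0$ for $n\le k$ and $\hat h_n\ge0$ for $n\ge k+2$.
\item If $p\le k-1$, then $\hat h_n\ge0$ for $n\le k-1$ and $\hat h_n\le0$ for $n\ge k+1$.
\item If $p=k$, then $\hat h$ is supported in $\{k,k+1\}$.
\end{itemize}
In each case one of the functions $\pm1$ and $\pm(2(n-k)+i)$ with $i\in\{1,-1,-3\}$ satisfies $\lambda(n)\hat h_n\ge|\hat h_n|$ for all $n$. Hence $\|\hat h\|_1\le C\delta k^{3/2}$ by \eqref{eq:moment}.

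(b) For $r=2$ we have $d_1+d_2=N_2$ and $d_2=-(2m-2)(2m-3)$, which means that $F_2=N_2K_1+(4m-6)\,\partial_sK_s|_{s=1}$. Put
$$w:=\omega\bigl(N_2e^{(k)}+(4m-6)\,k\,(e^{(k+1)}-e^{(k)})\bigr).$$
Then $JAw\to F_2$ by \eqref{eq:limit}, so $\|Aw\|^2=(N_2+o(1))\omega$. Moreover $\la g_r,Aw\ra=N_2\omega$ for both values of $r$, and consequently
$$\|g_r-Aw\|^2=(N_r-N_2+o(1))\,\omega .$$
With $\alpha:=\tau\delta/\|g_r\|$ and a number $\theta\ge0$ to be chosen, let
$$x:=\xo-\alpha w+\theta\bigl(e^{(k-1)}-2e^{(k)}+e^{(k+1)}\bigr),\qquad\yd:=Ax+\alpha g_r .$$
The two nonzero entries of $\alpha w$ have exact order $\delta k^{3/2}$. By \eqref{eq:cols},
$$\|\yd-A\xo\|\le\bigl(\tau\sqrt{1-N_2/N_r}+o(1)\bigr)\delta+C\theta k^{-5/2}.$$
For $\nu=3/2$ take $r=2$ and $\theta=0$. For $\nu=5/2$ take $r=r^*$ and $\theta=c_1\delta k^{5/2}$; here $\tau\sqrt{1-N_2/N_{r^*}}=\tau/\tau^*<1$. If $c_1$ is small and $k$ is large, then $\|\yd-A\xo\|\le\delta$ in both cases.

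If $c$ is small, the hypothesis on $\delta$ ensures that $x$ is nonnegative and nonzero. Since $x$ is supported in $\{1,\dots,k'\}\cup P_r$, the element $g_r$ is a source element for $x$. By \eqref{eq:recipe}, $x$ is selected. Its error is $\alpha\|w\|_1$ in the first case and at least $x_{k-1}=\theta$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\xd\in\M$ and $j\ge0$ let $S_j$ be the union of the first $j$ pairs $\{k_i,k_i+1\}$, and let $x^{[j]}$ be the restriction of $\xd$ to $S_j$. Then
\begin{equation}\label{eq:tail}
\|\xd-x^{[j]}\|_1\le Ck_{j+1}^{-\mu},\qquad\gamma(S_j)\le Ck_j^m\quad(j\ge1).
\end{equation}
For $j\ge1$, the sequence $x^{[j]}$ has the support required in Proposition~\ref{pro:single} with $k=k_j$.

\emph{Upper bound in} (i). Put $\kappa=\mu/(\mu+\nu)$ and let $j$ be the number of indices $i$ with $k_i^{-\mu-\nu}\ge\delta$. Then $\|\xd-x^{[j]}\|_1\le C\delta^\kappa$. If $j=0$ or $\delta k_j^m\le\delta^\kappa$, the claim follows from \eqref{eq:crude}. Otherwise $k_j>\delta^{-(1-\kappa)/m}$. Then $k_j$ is large for small $\delta$, and $\delta>k_j^{-m(\mu+1)}$ because $1/(1-\kappa)\le\mu+1$. As $M\mu>m(\mu+1)$, we get $\|\xd-x^{[j]}\|_1=o(\delta)$, uniformly on $\M$. Fix $\tau'\in(1,\tau)$ on the same side of $\tau^*$ as $\tau$. Propositions~\ref{pro:basic}(c) and~\ref{pro:single}(a) give
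$$E_\tau(\delta,\xd)\le E_{\tau'}(\tau\delta/\tau',x^{[j]})+o(\delta)\le C\delta k_j^\nu\le C\delta^\kappa .$$

\emph{Lower bounds in} (i). For the class, apply Proposition~\ref{pro:single}(b) to $k^{-\mu}(e^{(k)}+e^{(k+1)})\in\M$, where $k$ is the largest integer with $\delta k^\nu\le ck^{-\mu}$. For extremal $\xd$ fix $\tau''>\tau$ on the same side of $\tau^*$ and let $\delta_j=ck_j^{-\mu-\nu}$. Since $M\mu>\mu+\nu$, we have $\|\xd-x^{[j]}\|_1=o(\delta_j)$. Proposition~\ref{pro:basic}(c), with the roles of the two solutions interchanged, yields
$$E_\tau(\tau''\delta_j/\tau,\xd)\ge E_{\tau''}(\delta_j,x^{[j]})-o(\delta_j)\ge c'k_j^{-\mu}$$
for large $j$, with some $c'>0$.

(ii) The elements $k^{-\mu}e^{(k)}$ and $k^{-\mu}e^{(k+1)}$ of $\M$ have $\ell^1$-distance $2k^{-\mu}$. By \eqref{eq:cols} their images differ by at most $Ck^{-\mu-3/2}$. For the smallest $k$ for which this bound is at most $\delta$, the same data are admissible for both, and any reconstruction misses one of them by at least $k^{-\mu}$.

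(iii) For the first claim use Theorem~\ref{thm:known} and \eqref{eq:tail} with $S=S_j$, where $j$ is the number of indices $i$ with $k_i^{-\mu-m}\ge\|Ah\|$.

For the second claim let $p_0,\dots,p_{m-1}$ be the Lagrange polynomials for the nodes $0,\dots,m-1$. For an integer $L\ge2$ put $\lambda_i:=p_i(-1/L)-2p_i(0)+p_i(1/L)$, so that $|\lambda_i|\le CL^{-2}$. With $k=k_j$ and $\theta=k^{-\mu}/2$ let
$$h:=\theta\Bigl(e^{(k-1)}-2e^{(k)}+e^{(k+1)}-\sum_{i=0}^{m-1}\lambda_ie^{(k+iL)}\Bigr).$$
Then $\sum_nh_np(n)=0$ for all polynomials $p$ of degree less than $m$. By \eqref{eq:cesaro}, $Ah$ is therefore supported in $[k-1,k+(m-1)L]$, and $\|Ah\|\le C_L\theta k^{-m}$ with $C_L$ independent of $j$. Furthermore, $\|h\|_1\ge\theta$ and $\|\xd+h\|_1\le\|\xd\|_1+C\theta L^{-2}$. Choose $L$ with $CL^{-2}\le\beta/2$. Then \eqref{eq:vi} gives $\varphi(C_Lk_j^{-\mu-m}/2)\ge\beta k_j^{-\mu}/4$ for all $j$.
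\end{proof}

\begin{example}[third order means]
The sum $\sum_{k\le n}\|f^{(k)}\|$ has exact order $n^{m+1}$. The quantity $\gamma(\{1,\dots,n\})$ has exact order $n^{m+1/2}$, as one sees from the band structure of the $f^{(k)}$ and by averaging its square over signs. Together with \eqref{eq:tail}, and by evaluating $\varphi_1$ and $\varphi_2$ at $t=k_j^{-\mu-\nu}$, this gives the first two lines of the table in Section~\ref{s1}. For $m=3$, $\mu=1$ and extremal $\xd$, the functions $\varphi_1$ and $\varphi_2$ yield $\delta^{1/5}$ and $\delta^{2/9}$, and the best variational inequality yields $\delta^{1/4}$. The true rate is $\delta^{2/7}$ for $\tau=2.9$ and $\delta^{2/5}$ for $\tau=3.1$.
\end{example}

\begin{remark}
We do not determine the rate at $\tau=\tau^*$; the proof only places it between the two rates in (i). The order $m=2$ is not covered either. The strong lacunarity in the definition of $\M$ serves to decouple the pairs, and we make no claim for solutions with denser support.
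\end{remark}

\section{H\"older exponents as functions of the safety factor}\label{s4}

We return to general operators and ask which dependence on $\tau$ is possible.

\begin{definition}
For $\xd\ne0$ let $\kappa_\tau(\xd):=\sup\{\kappa\ge0:E_\tau(\delta,\xd)=O(\delta^\kappa)\text{ as }\delta\to0\}$.
\end{definition}

Exact data show that $E_\tau(\delta,\xd)\ge\tau\delta/\|A\|$ for small $\delta$, so $0\le\kappa_\tau(\xd)\le1$. Proposition~\ref{pro:basic}(c) with $\xo=\xd$ shows that $\kappa_\tau(\xd)$ is nondecreasing in $\tau$. Apart from the values at jumps, these are the only restrictions.

\begin{theorem}\label{thm:profile}
Let $\kappa:(1,\infty)\to[0,1]$ be nondecreasing and let $\psi$ be an index function. There are an injective compact operator $\widetilde A:\ell^2\to\ell^2$ satisfying \eqref{eq:range} and a solution $\xd\in\ell^1$ such that
\begin{itemize}
\item[(i)] $\kappa_\tau(\xd)=\kappa(\tau)$ at every point of continuity of $\kappa$;
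\item[(ii)] every variational inequality \eqref{eq:vi} for $\xd$ has $\limsup_{t\to0}\varphi(t)/\psi(t)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose numbers $t_j>1$ such that $t_j\to1$ along the even indices and every rational number greater than one occurs infinitely often at odd indices. Let $\rho_j:=(t_j^2-1)^{-1/2}$. For odd $j$ choose $\kappa_j\in(0,1)$ with $|\kappa_j-\kappa(t_j)|\le1/j$. We set
$$\widetilde A:=\bigoplus_{j\in\N}\sigma_j\begin{pmatrix}1&1-\eta_j\\0&\varepsilon_j\end{pmatrix},\qquad\xd:=\sum_{j\in\N}r_je^{(2j-1)},$$
with $\eta_j:=\rho_j\varepsilon_j$, and we put $\delta_j:=\sigma_j\varepsilon_jr_j$. The number $\Gamma_j:=\gamma(\{1,\dots,2j\})$ depends only on the first $j$ blocks. Starting from $\Gamma_0=0$ and $\delta_0=1$, choose positive $\sigma_j,r_j,\varepsilon_j$ inductively, in this order, such that
\begin{gather*}
\sigma_j\le2^{-j},\qquad\sigma_j\Gamma_{j-1}\le1/j,\qquad r_j\le\min\{\sigma_j^j,\delta_{j-1}/j\},\\
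\varepsilon_j\le\min\{1,\rho_j/2\},\qquad\eta_j\le1/(2j),\\
\varepsilon_j=r_j^{1/\kappa_j-1}\ \text{ for odd }j,\qquad\psi(\delta_j)\le r_j/j\ \text{ for even }j .
\end{gather*}
For odd $j$ the conditions on $\varepsilon_j$ are met by taking $r_j$ small. The operator is injective and compact, and \eqref{eq:range} holds because each block is invertible.

Let $x^{[j]}$ be the restriction of $\xd$ to the first $j$ blocks, so that $\|\xd-x^{[j]}\|_1\le2r_{j+1}$. The element $g:=\sum_{i\le j}\sigma_i^{-1}e^{(2i-1)}$ is a source element for $x^{[j]}$. The sequence $A^*g$ has values in $[0,1]$ and vanishes beyond the index $2j$. Moreover,
$$\|g-\sigma_j^{-1}e^{(2j-1)}\|\le\Gamma_{j-1}=o(1/\sigma_j).$$

\emph{Step 1: $\kappa_\tau(\xd)\ge\kappa(\tau'')$ for $1<\tau''<\tau$.} Fix $\tau'\in(\tau'',\tau)$. For small $\delta$ take $j$ with $(j+1)r_{j+1}<\delta\le jr_j$. Then $j\to\infty$ as $\delta\to0$, and we have $\|\xd-x^{[j]}\|_1=o(\delta)$ and $1/\sigma_j\le2\delta^{-1/j}$. By Proposition~\ref{pro:basic}(c) it suffices to estimate $h=x-x^{[j]}$, where $x$ is selected for $x^{[j]}$ with factor $\tau'$ and noise level $\tau\delta/\tau'$. From \eqref{eq:bregman}, Theorem~\ref{thm:known} and the rows $2j-1$ and $2j$ of $Ah$ we obtain
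\begin{gather*}
\sum_nx_n^-+\sum_{n>2j}|x_n|+\sum_{n\le2j-2}|h_n|\le C\delta/\sigma_j,\\
|h_{2j-1}+(1-\eta_j)x_{2j}|\le C\delta/\sigma_j,\qquad|x_{2j}|\le C\delta/(\sigma_j\varepsilon_j).
\end{gather*}
Consequently,
\begin{equation}\label{eq:block}
\|h\|_1\le C\delta/\sigma_j+2x_{2j}^+,\qquad x_{2j}^+\le C\delta/\sigma_j+C\min\{\delta/(\sigma_j\varepsilon_j),r_j\}.
\end{equation}

Suppose that $x_{2j}>0$. Let $f=(\yd-Ax)/\alpha$ and $(u,v):=\sigma_j(f_{2j-1},f_{2j})$. Then $u\le1$ and $(1-\eta_j)u+\varepsilon_jv=1$. Since $\rho_j(1-\eta_j)\ge\varepsilon_j$,
$$u+\rho_jv=\frac{\rho_j}{\varepsilon_j}-u\Bigl(\frac{\rho_j(1-\eta_j)}{\varepsilon_j}-1\Bigr)\ge1+\rho_j^2 .$$
The Cauchy--Schwarz inequality and \eqref{eq:key} now give
$$\frac{t_j^2}{t_j^2-1}=1+\rho_j^2\le\sigma_j^2\|f\|^2\le\frac{\tau'^2}{\tau'^2-1}+o(1).$$
For large $j$ this forces $t_j>\tau''$, and hence $j$ is odd. The minimum in \eqref{eq:block} is then at most
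$$\bigl(\delta/(\sigma_j\varepsilon_j)\bigr)^{\kappa_j}r_j^{1-\kappa_j}=(\delta/\sigma_j)^{\kappa_j},$$
where $\kappa_j\ge\kappa(\tau'')-1/j$. Whether or not $x_{2j}$ is positive, we conclude that $\|h\|_1\le C\delta^{\kappa(\tau'')-2/j}$.

\emph{Step 2: $\kappa_\tau(\xd)\le\kappa(t)$ for rational $t>\tau$.} Fix $\tau'\in(\tau,t)$, put $c:=(1-\tau'/t)/2$, and consider large odd $j$ with $t_j=t$. The element $f:=g+\rho_j\sigma_j^{-1}e^{(2j)}$ satisfies $[A^*f]_{2j-1}=[A^*f]_{2j}=1$. With $\alpha:=\tau'\delta_j/\|f\|$ let
$$x:=x^{[j]}-\alpha\sigma_j^{-2}e^{(2j-1)}+cr_j\bigl(e^{(2j)}-(1-\eta_j)e^{(2j-1)}\bigr).$$
Since $\alpha\sigma_j^{-2}\le\tau'\varepsilon_jr_j=o(r_j)$, we have $x\ge0$, and $f$ is a source element for $x$. Using $\rho_j/\sqrt{1+\rho_j^2}=1/t$, we find
$$\|Ax+\alpha f-Ax^{[j]}\|\le\alpha\|f-\sigma_j^{-1}e^{(2j-1)}\|+c\delta_j=(\tau'/t+c+o(1))\,\delta_j\le\delta_j .$$
By \eqref{eq:recipe}, $E_{\tau'}(\delta_j,x^{[j]})\ge cr_j\ge c\delta_j^{\kappa_j}$. As $\|\xd-x^{[j]}\|_1=o(\delta_j)$, Proposition~\ref{pro:basic}(c) gives $E_\tau(\tau'\delta_j/\tau,\xd)\ge\frac c2\delta_j^{\kappa_j}$. Along these indices $\kappa_j\to\kappa(t)$, which proves the claim. Steps 1 and 2 imply (i).

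\emph{Step 3.} For even $j$ let $h:=r_j(e^{(2j)}-(1-\eta_j)e^{(2j-1)})$. Then $\|Ah\|=\delta_j$, $\|h\|_1\ge r_j$ and $\|\xd+h\|_1-\|\xd\|_1=\eta_jr_j$. For large $j$, inequality \eqref{eq:vi} therefore gives $\varphi(\delta_j)\ge(\beta-\eta_j)\,j\,\psi(\delta_j)$, and (ii) follows.
\end{proof}

\begin{example}[extreme cases]
Let $\kappa$ jump from $0$ to $1$ at a prescribed point $\tau_0>1$. Then there is no H\"older rate for $\tau<\tau_0$, while for $\tau>\tau_0$ the error is $O(\delta^{1-\epsilon})$ for every $\epsilon>0$. With $\kappa\equiv1$ this almost linear rate holds for all $\tau>1$, although no variational inequality reaches even the rate $\psi$, which may be arbitrarily slow.
\end{example}

\section{The special case of the Ces\`aro operator}\label{s5}

Finally let $m=1$ in \eqref{eq:cesaro}, which is \cite[Example~3.7]{FHV15}. Here $f^{(k)}=ke^{(k)}-(k-1)e^{(k-1)}$, and none of the above effects occurs. Put
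$$\Phi(\delta):=\inf_{S\subset\N\text{ finite}}\Bigl(\sum_{k\notin S}|\xd_k|+\delta\Bigl(\sum_{k\in S}k^2\Bigr)^{1/2}\Bigr).$$

\begin{theorem}\label{thm:one}
For the Ces\`aro operator of order one, all $\xd\in\ell^1$, $\delta>0$ and $\tau>1$,
$$\tfrac14\Phi(\delta)\le\sup_{\|\yd-A\xd\|\le\delta}\ \inf_{\alpha>0}\|\xad-\xd\|_1\le E_\tau(\delta,\xd)\le4(1+\tau)\Phi(\delta).$$
\end{theorem}

\begin{proof}
The middle inequality is clear, since $\xad=0$ for large $\alpha$. The last one is \eqref{eq:crude} with $\gamma(S)\le2(\sum_{k\in S}k^2)^{1/2}$.

For the first inequality we use a shrinkage property which is familiar from the fused lasso (cf.~\cite{FHHT07,TT11}). Let $\yd=A\bar x$ with $\bar x\in\ell^1$, let $x=\xad$, and put $f=(\yd-Ax)/\alpha$ and $\xi=A^*f$. By \eqref{eq:invert},
$$\bar x_k-x_k=\alpha\la f^{(k)},f\ra=\alpha\bigl(k^2(\xi_k-\xi_{k+1})+(k-1)^2(\xi_k-\xi_{k-1})\bigr),$$
where the last term is absent for $k=1$. If $x_k>0$, then $\xi_k=1$ and the right-hand side is nonnegative. If $x_k<0$, it is nonpositive. Thus $|x_k|\le|\bar x_k|$ for all $k$ and all $\alpha$.

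Next we find numbers $0\le t_k\le|\xd_k|$ with $\sum_kt_k^2/k^2\le\delta^2$ and $\Phi(\delta)\le2\sum_kt_k$. If $\sum_k|\xd_k|^2/k^2\le\delta^2$, take $t_k=|\xd_k|$. Otherwise take $t_k=\min\{|\xd_k|,\lambda k^2\}$, with $\lambda>0$ such that $\sum_kt_k^2/k^2=\delta^2$. The set $S=\{k:|\xd_k|>\lambda k^2\}$ is finite and satisfies
$$\sum_{k\notin S}|\xd_k|\le\sum_kt_k,\qquad\delta\Bigl(\sum_{k\in S}k^2\Bigr)^{1/2}\le\frac{\delta^2}{\lambda}\le\sum_kt_k .$$

Let $\Lambda$ be the set of even or the set of odd indices, chosen such that $\sum_{k\in\Lambda}t_k\ge\Phi(\delta)/4$, and put
$$\bar x:=\xd-\sum_{k\in\Lambda}t_k\operatorname{sgn}(\xd_k)\,\bigl(e^{(k)}-e^{(k+1)}\bigr).$$
Since $A(e^{(k)}-e^{(k+1)})=e^{(k)}/k$, the data $\yd=A\bar x$ satisfy \eqref{eq:noise}. For $k\in\Lambda$ and every $\alpha$ we have $|[\xad]_k|\le|\bar x_k|=|\xd_k|-t_k$. Hence $\|\xad-\xd\|_1\ge\Phi(\delta)/4$.
\end{proof}

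\begin{example}[H\"older rates]
If $|\xd_k|=k^{-\mu-1}$, it suffices to take initial segments $S$ in the definition of $\Phi$, and $\Phi(\delta)$ has exact order $\delta^{\mu/(\mu+3/2)}$. So the rate found in \cite{FHV15} is exact for each such solution, whatever its signs are. It cannot be improved even by a parameter choice which knows $\xd$.
\end{example}

\end{document}
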